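\documentclass[11pt]{article}
\usepackage[top=1in,bottom=1in,left=0.95in,right=0.95in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\SCC}{\mathsf{SCC}}
\newcommand{\Tc}{T_{\mathrm{c}}}
\newcommand{\Dlb}{\Delta_{\mathrm{lb}}}
\newcommand{\Klb}{\mathsf{KL}_{\mathrm{lb}}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\done}{\hfill$\square$}

\title{Regret Optimal Best Arm Identification:\\ A Short Proof via Sequential Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Zhang and Ying that their EOCP bandit algorithm (i) commits to the optimal arm after $\bigO(\log T)$ rounds with error probability $\bigO(T^{-1})$, and (ii) has asymptotically optimal regret. We treat optimistic exploration as a sequential test. While the upper confidence bound of a sub-optimal arm is at least the optimal mean, the log-likelihood ratio of its rewards is at most the exploration level. Wald's identity turns this into the optimal regret constant in one line. The only concentration tool is the Chernoff bound at a fixed sample size. The same proof covers Gaussian and general exponential-family rewards, and two further inequalities cover the variant with adaptive stopping. For general rewards it also lowers the remainder in the regret bound from $\bigO(\log^{3/4}T)$ to $\bigO(\sqrt{\log T})$.
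\end{abstract}

\section{Introduction}
In the stochastic Multi-Armed Bandit (MAB) problem, an agent pulls one of several arms in each of $T$ rounds and must learn their means while collecting rewards. Algorithms based on upper confidence bounds (UCB) attain the smallest possible asymptotic regret \citep{lai1987,garivier2011}, but they never settle on an arm. An agent that explores uniformly and then commits does settle, but with two Gaussian arms and an unknown gap it pays twice the optimal regret \citep{garivier2016}.

\textbf{Regret Optimal Best Arm Identification:} \citet{zhang2023} showed that early commitment need not cost anything to first order. Their algorithm, \emph{Explore Optimistically then Commit Pessimistically} (EOCP), runs UCB for $\bigO(\log T)$ rounds and then keeps the arm with the largest lower confidence bound. Their main theorem (their Theorem~1 with Corollary~1) says that, in Gaussian bandits, EOCP has optimal regret and commits wrongly with probability $\bigO(T^{-1})$. Companion results treat an adaptive stopping rule (their Theorem~2 with Corollary~2) and exponential families (their Theorem~4). Each of the three has its own proof, built on a collection of any-time concentration lemmas.

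\textbf{Connection to Sequential Testing:} Suppose that we test the reward law $\nu_a$ of a sub-optimal arm against the optimal law $\nu_1$, and stop once the log-likelihood ratio exceeds $l$. This is the one-sided test of \citet{wald1945}. The ratio is a random walk with drift $\KL(\nu_a,\nu_1)$, so the test takes about $l/\KL(\nu_a,\nu_1)$ samples. The agent knows neither law and cannot run this test. However, on every sample path, the level-$l$ upper confidence bound of arm $a$ falls below the optimal mean \emph{no later than the test stops}. This comparison is our regret analysis. The principle behind it is classical in sequential analysis \citep{lorden1972,lorden1973}.

\begin{table}[t]
\centering\small
\renewcommand\arraystretch{1.2}
\begin{tabular}{lll}
\toprule
 & \citet{zhang2023} & This paper\\
\midrule
Exploration, Gaussian & tail series compared with an integral & Wald's identity\\
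Exploration, general & tail series with a tuned slack $\varepsilon$ & the same step\\
Wrong commitment & nested cases, maximal inequality or peeling & one union bound\\
Adaptive stopping & peeling, drifted boundary, virtual process & two inequalities\\
\midrule
Regret remainder, general & $\bigO(\log^{3/4}T)$ & $\bigO(\sqrt{\log T})$\\
Adaptive commitment time & $\sum_{a\ne1}8\Delta_a^{-2}\log^2T$ & $8\Delta_{\min}^{-2}\log^2T$\\
\bottomrule
\end{tabular}
\caption{Tools (top) and bounds (bottom) for the same algorithms with the same exploration level. The last row shows leading terms.}
\label{tab:comp}
\end{table}

\textbf{Our Contributions:} We prove the main theorem and both companion results by one self-contained argument, without changing the algorithms. It rests on three elementary properties of a confidence interval at a fixed sample size, each of which takes one line in the Gaussian case. It needs no maximal inequality, no peeling and no estimate of a series of tail probabilities (Table~\ref{tab:comp}). We keep from Zhang and Ying the counting idea that a cap on sub-optimal pulls leaves enough samples for the optimal arm. Their lower bound on the commitment time is a separate result, which we do not revisit. Appendix~\ref{sec:related} discusses earlier work.

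\section{Preliminaries}
\textbf{Stochastic Multi-armed Bandits:} There are $A\ge2$ arms, with reward laws $\nu_a$ and means $\mu_a\in[0,1]$. Arm $1$ is the unique optimal arm. We write $\Delta_a=\mu_1-\mu_a$ and $\Delta_{\min}=\min_{a\ne1}\Delta_a$. The $i$-th pull of arm $a$ returns $W_{a,i}\sim\nu_a$, where the $W_{a,i}$ are independent and are defined for all $i\ge1$. Let $\bar r_{a,s}$ be the average of $W_{a,1},\dots,W_{a,s}$, and let $N_t(a)$ be the number of pulls of arm $a$ in the first $t$ rounds. Asymptotic notation refers to $T\to\infty$ with the instance fixed.

\textbf{Regret:} The regret is $\Reg(T)=\E[\sum_{a\ne1}\Delta_aN_T(a)]$. An algorithm is regret optimal if $\limsup_T\Reg(T)/\log T$ is at most the constant $\sum_{a\ne1}\Delta_a/\KL(\nu_a,\nu_1)$ of \citet{lai1985}. For Gaussian rewards with unit variance this constant is $\sum_{a\ne1}2/\Delta_a$.

\textbf{Commitment:} The agent explores until a stopping time $\Tc\le T$ and pulls a single arm $\hat a$ from then on. The sample complexity until commitment is $\SCC(T)=\E[\Tc]$, and the error probability is $\Prob(\hat a\ne1)$.

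\section{The EOCP Algorithms}
All three algorithms of \citet{zhang2023} follow Algorithm~\ref{alg:eocp}, with ties broken arbitrarily. For Gaussian rewards, the confidence bounds after $s$ pulls at exploration level $l>0$ are
\begin{equation}\label{eq:bounds}
U_{a,s}=\bar r_{a,s}+\sqrt{2l/s},\qquad L_{a,s}=\bar r_{a,s}-\sqrt{2l/s}.
\end{equation}
Zhang and Ying write $l=\log T+\bigO(\sqrt{\log T})$ in their main text. The value in their detailed statements and proofs is
\[
l^\star=\log T+4\sqrt{2\log T}.
\]

\begin{algorithm}[ht]
\caption{The EOCP template \citep{zhang2023}}\label{alg:eocp}
\begin{algorithmic}[1]
\STATE Pull every arm once and set $t=A$.
\WHILE{$t<T$ and the stopping rule is not met at $t$}
\STATE Pull an arm maximizing $U_{a,N_t(a)}$ and increase $t$ by one.
\ENDWHILE
\STATE Set $\Tc=t$ and commit to an arm $\hat a$ maximizing $L_{a,N_{\Tc}(a)}$.
\end{algorithmic}
\end{algorithm}

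\subsection{The Pre-determined Stopping Time Setting}
EOCP is given a number $\Dlb\in(0,\Delta_{\min}]$. It stops at $\Tc=8Al/\Dlb^2+A$, rounded in either direction.

\subsection{The Adaptive Stopping Time Setting}
The unknown-gap variant EOCP-UG stops at the first $t\ge A$ at which some arm $j$ satisfies
\begin{equation}\label{eq:stop}
N_t(j)>l\,N_t(a)+1\qquad\text{for all }a\ne j.
\end{equation}

\section{Main Results}
Throughout this section $\nu_a=\mathcal N(\mu_a,1)$. We state finite-time bounds and read off the results of Zhang and Ying as corollaries.

\subsection{Regret Optimality with Pre-Determined Stopping Time}
\begin{theorem}\label{thm:fixed}
Let $l>0$, suppose that $\Tc\le T$, and put $\delta=A\Tc e^{-l}$. Then {\rm EOCP} satisfies $\Prob(\hat a\ne1)\le\delta$ and
\[
\Reg(T)\le\sum_{a\ne1}\left(\frac{2(l+\log\Tc)}{\Delta_a}+2\Delta_a\right)+T\delta.
\]
\end{theorem}
If $l=\bigO(\log T)$, then $\Tc=\bigO(\log T)$. If also $l\ge\log T+\log\log T$, then $T\delta\le A\Tc/\log T=\bigO(1)$. This gives the main theorem of \citet{zhang2023}.

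\begin{corollary}\label{cor:fixed}
Let $\log T+\log\log T\le l\le\log T+\bigO(\sqrt{\log T})$, for example $l=l^\star$. Then {\rm EOCP} satisfies
\[
\Reg(T)\le\sum_{a\ne1}\frac{2\log T}{\Delta_a}+\bigO\left(\frac{\sqrt{\log T}}{\Delta_{\min}}\right),\qquad
\SCC(T)=\bigO\left(\frac{\log T}{\Dlb^2}\right),\qquad
\Prob(\hat a\ne1)=\bigO(T^{-1}).
\]
\end{corollary}
For $l=l^\star$ the error probability is $o(T^{-1})$, and the coefficient of $\sqrt{\log T}/\Delta_a$ is $8\sqrt2+o(1)$. This is below the coefficient $8+\sqrt{20\pi}$ in the detailed form of the original result (their Theorem~5).

\textbf{Proof Roadmap:} Exploration is so short that a plain union bound covers every sample size it can reach. On the resulting event, a sub-optimal arm is abandoned as soon as its upper bound falls below $\mu_1$. We bound this one stopping time in two ways. The width of the interval caps it, which makes the commitment correct. Wald's test bounds its mean, which gives the regret. The proof is in Appendix~\ref{sec:pffixed}.

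\subsection{Regret Optimality with Adaptive Stopping Time}
\begin{theorem}\label{thm:ug}
Let $l>4$, $m=\lfloor8l/\Delta_{\min}^2\rfloor+1$, $n=\lfloor(l+A)m\rfloor$ and $\delta=Ane^{-(\sqrt l-2)^2}$. If $n<T$, then with probability at least $1-\delta$ {\rm EOCP-UG} stops by round $n$ and commits to arm $1$. Moreover,
\[
\Reg(T)\le\sum_{a\ne1}\left(\frac{2(l+\log n)}{\Delta_a}+2\Delta_a\right)+T\delta.
\]
\end{theorem}
For $l=l^\star$ we have $\sqrt l\le\sqrt{\log T}+2\sqrt2$, and hence $(\sqrt l-2)^2=l-4\sqrt l+4\ge\log T+\sqrt{\log T}-8$. Since $n=\bigO(\log^2T)$, it follows that $T\delta\to0$. Together with $\SCC(T)\le n+T\delta$, this gives their Theorem~2 and Corollary~2.

\begin{corollary}\label{cor:ug}
With $l=l^\star$, {\rm EOCP-UG} satisfies the regret bound of Corollary~\ref{cor:fixed}, has error probability $o(T^{-1})$, and has
\[
\SCC(T)\le\frac{8\log^2T}{\Delta_{\min}^2}+\bigO\left(\frac{\log^{3/2}T}{\Delta_{\min}^2}\right).
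\]
\end{corollary}

\textbf{Proof Roadmap:} We require the confidence bounds to hold with a small margin. If one arm has $l$ times as many samples as another, its whole interval is no wider than the margin of the other. This shows both that only arm $1$ can meet \eqref{eq:stop} and that arm $1$ is then selected. The proof is in Appendix~\ref{sec:pfug}.

\section{Regret Optimality for General Bandits}\label{sec:kl}
\textbf{Natural Exponential Family:} Now let $\nu_a$ have density $\exp(\theta_ax-b(\theta_a))$ with respect to a common measure. As in \citet{zhang2023}, all moment generating functions are finite, so $b$ is finite on $\mathbb R$. The mean $b'(\theta)$ increases with $\theta$ and ranges over an open interval $I$. For $\mu=b'(\theta)$ and $x\in\mathbb R$, put
\begin{equation}\label{eq:kl}
\phi_\mu(\lambda)=b(\theta+\lambda)-b(\theta),\qquad
\KL(x,\mu)=\sup_{\lambda\in\mathbb R}\{\lambda x-\phi_\mu(\lambda)\}.
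\end{equation}
Here $\phi_\mu$ is the log moment generating function. For $x\in I$, $\KL(x,\mu)$ is the Kullback--Leibler divergence between the laws with means $x$ and $\mu$. The formula also gives its usual extension to other $x$, such as a Bernoulli average of $0$ or $1$. The divergence vanishes at $x=\mu$, is continuous in $\mu$, and does not decrease when either argument moves away from the other.

\textbf{Algorithm:} KL-EOCP is Algorithm~\ref{alg:eocp} with $L_{a,s}$ and $U_{a,s}$ the infimum and supremum of the set
\[
\{\bar r_{a,s}\}\cup\{\mu\in I:\ s\,\KL(\bar r_{a,s},\mu)\le l\}.
\]
For $a\ne1$, define $\mu_a'\in(\mu_a,\mu_1)$ by $4\KL(\mu_a',\mu_1)=\KL(\mu_a,\mu_1)$. The algorithm is given a number
\[
0<\Klb\le\KL_{\min}=\min_{a\ne1}\min\{\KL(\mu_a,\mu_1),\,4\KL(\mu_a',\mu_a)\}
\]
and stops at $\Tc=4Al/\Klb+A$, rounded in either direction.\footnote{This is the value used in the original proof and in the stated commitment time. The original pseudocode prints $\Klb^2$ in the denominator. Theorem~\ref{thm:kl} holds for every larger $\Tc$ as well, so it also covers the printed value when $\Klb\le1$.}

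\begin{theorem}\label{thm:kl}
Let $l>0$, suppose that $\Tc\le T$, and put $\delta=A\Tc e^{-l}$ and $D_a=b(2\theta_a-\theta_1)-2b(\theta_a)+b(\theta_1)$. Then {\rm KL-EOCP} satisfies $\Prob(\hat a\ne1)\le\delta$ and
\[
\Reg(T)\le\sum_{a\ne1}\frac{\Delta_a\,(l+\log\Tc+D_a)}{\KL(\mu_a,\mu_1)}+T\delta.
\]
\end{theorem}
For $l=l^\star$, the commitment time is $\bigO(\Klb^{-1}\log T)$, the error probability is $o(T^{-1})$, and
\[
\Reg(T)\le\sum_{a\ne1}\frac{\Delta_a\log T}{\KL(\mu_a,\mu_1)}+\bigO\left(\frac{\sqrt{\log T}}{\KL_{\min}}\right).
\]
This is Theorem~4 of \citet{zhang2023} with $\sqrt{\log T}$ in place of $\log^{3/4}T$. The choice $l=\log T+\log\log T$ lowers the remainder to $\bigO(\log\log T)$ and keeps the error probability at $\bigO(T^{-1})$. The proof is in Appendix~\ref{sec:pfkl}.

\section{Conclusion}
We derived the guarantees of EOCP, EOCP-UG and KL-EOCP from one stopping time per sub-optimal arm. A cap on this time gives correct commitment, and a comparison with Wald's test gives the optimal regret. The reward family enters only through three properties of a single confidence interval.

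\begin{thebibliography}{99}\small
\bibitem[Audibert et~al.(2010)]{audibert2010} Audibert, J.-Y., Bubeck, S., and Munos, R. (2010). Best arm identification in multi-armed bandits. In \emph{COLT}.
\bibitem[Auer et~al.(2002)]{auer2002} Auer, P., Cesa-Bianchi, N., and Fischer, P. (2002). Finite-time analysis of the multiarmed bandit problem. \emph{Machine Learning}, 47:235--256.
\bibitem[Capp\'e et~al.(2013)]{cappe2013} Capp\'e, O., Garivier, A., Maillard, O.-A., Munos, R., and Stoltz, G. (2013). Kullback--Leibler upper confidence bounds for optimal sequential allocation. \emph{Ann. Statist.}, 41:1516--1541.
\bibitem[Degenne et~al.(2019)]{degenne2019} Degenne, R., Nedelec, T., Calauz\`enes, C., and Perchet, V. (2019). Bridging the gap between regret minimization and best arm identification, with application to A/B tests. In \emph{AISTATS}.
\bibitem[Garivier and Capp\'e(2011)]{garivier2011} Garivier, A. and Capp\'e, O. (2011). The KL-UCB algorithm for bounded stochastic bandits and beyond. In \emph{COLT}.
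\bibitem[Garivier et~al.(2016)]{garivier2016} Garivier, A., Lattimore, T., and Kaufmann, E. (2016). On explore-then-commit strategies. In \emph{NeurIPS}.
\bibitem[Jin et~al.(2021)]{jin2021} Jin, T., Xu, P., Xiao, X., and Gu, Q. (2021). Double explore-then-commit: Asymptotic optimality and beyond. In \emph{COLT}.
\bibitem[Lai(1987)]{lai1987} Lai, T.~L. (1987). Adaptive treatment allocation and the multi-armed bandit problem. \emph{Ann. Statist.}, 15:1091--1114.
\bibitem[Lai and Robbins(1985)]{lai1985} Lai, T.~L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. \emph{Adv. Appl. Math.}, 6:4--22.
\bibitem[Lorden(1970)]{lorden1970} Lorden, G. (1970). On excess over the boundary. \emph{Ann. Math. Statist.}, 41:520--527.
\bibitem[Lorden(1972)]{lorden1972} Lorden, G. (1972). Likelihood ratio tests for sequential $k$-decision problems. \emph{Ann. Math. Statist.}, 43:1412--1427.
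\bibitem[Lorden(1973)]{lorden1973} Lorden, G. (1973). Open-ended tests for Koopman--Darmois families. \emph{Ann. Statist.}, 1:633--643.
\bibitem[Ren and Zhang(2024)]{ren2024} Ren, H. and Zhang, C.-H. (2024). On Lai's upper confidence bound in multi-armed bandits. arXiv:2410.02279.
\bibitem[Wald(1945)]{wald1945} Wald, A. (1945). Sequential tests of statistical hypotheses. \emph{Ann. Math. Statist.}, 16:117--186.
\bibitem[Yang et~al.(2026)]{yang2026} Yang, J., Tan, V.~Y.~F., and Jin, T. (2026). Best arm identification with minimal regret. \emph{J. Mach. Learn. Res.}, 27. arXiv:2409.18909.
\bibitem[Zhang and Ying(2023)]{zhang2023} Zhang, Q. and Ying, L. (2023). Fast and regret optimal best arm identification: Fundamental limits and low-complexity algorithms. arXiv:2309.00591.
\end{thebibliography}

\appendix
\section{Related Works}\label{sec:related}
We know of no proof of the EOCP theorems other than the original one. This section records the closest arguments and the origin of our ingredients.

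\subsection{Regret Minimization}
Working on an event where the confidence bounds hold is standard \citep{auer2002,audibert2010}. The optimal constant is usually obtained by summing, over $s$, the probability that the index of a sub-optimal arm is still large after $s$ pulls \citep{garivier2011,cappe2013}, and Zhang and Ying follow this route. For Gaussian rewards and a constant exploration level, \citet{ren2024} bound that sum in one line. Their computation uses exact normality, and they do not consider commitment. Our stopping-time bound replaces the sum for all the reward families at once.

\subsection{Best Arm Identification and Explore-Then-Commit Algorithms}
Inflating the UCB bonus so that the best arm can be identified is due to \citet{degenne2019}. \citet{jin2021} obtain optimal regret with two stages of exploration and commitment. \citet{yang2026} minimize the regret incurred before a fixed-confidence identification, which is a different objective, and they use a different algorithm.

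\subsection{Sequential Testing}
The link between UCB and boundary crossing goes back to \citet{lai1985} and \citet{lai1987}. \citet{lorden1972,lorden1973} analyzes generalized likelihood ratio tests by viewing them as families of Wald's tests. Property (c) below is this idea applied to a confidence bound. In the Gaussian case it replaces a square-root boundary by a tangent line, a device that \citet{ren2024} combine with Wald's identity in an auxiliary lemma on Brownian motion. Lemma~\ref{lem:wald} is Wald's identity with a crude bound on the overshoot. Sharper bounds are known \citep{lorden1970}, but we do not need them.

\section{Proofs of Main Results for EOCP and EOCP-UG}
For $a\ne1$, let $X_{a,i}=\log\frac{d\nu_a}{d\nu_1}(W_{a,i})$. For Gaussian rewards,
\begin{equation}\label{eq:llr}
X_{a,i}=\Delta_a(\mu_1-W_{a,i})-\frac{\Delta_a^2}{2},\qquad
\E[X_{a,i}]=\frac{\Delta_a^2}{2},\qquad
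\log\E[e^{X_{a,i}}]=\Delta_a^2.
\end{equation}

\subsection{Elementary Inequalities}
We use two lemmas, both proved in Appendix~\ref{sec:pflemmas}.

\begin{lemma}\label{lem:wald}
Let $X_1,\dots,X_n$ be identically distributed with $\E[X_1]=K>0$ and $\log\E[e^{X_1}]=D<\infty$. Let $\tau\in\{1,\dots,n\}$ be a random index such that $\{\tau\ge i\}$ is independent of $X_i$ for each $i$. If $\sum_{i<\tau}X_i\le l$ always, then $K\,\E[\tau]\le l+\log n+D$.
\end{lemma}

\begin{lemma}\label{lem:gauss}
Let $m=\lfloor8l/\Dlb^2\rfloor+1$. For all arms $j$, all $a\ne1$ and all $s\ge1$, the bounds \eqref{eq:bounds} satisfy:
\begin{itemize}
\item[(a)] $\Prob(U_{j,s}<\mu_j)\le e^{-l}$ and $\Prob(L_{j,s}>\mu_j)\le e^{-l}$;
\item[(b)] if $s\ge m$, then $[L_{j,s},U_{j,s}]$ does not contain both $\mu_a$ and $\mu_1$;
\item[(c)] if $U_{a,s}\ge\mu_1$, then $\sum_{i\le s}X_{a,i}\le l$.
\end{itemize}
\end{lemma}

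\subsection{Proof of Theorem~\ref{thm:fixed}}\label{sec:pffixed}
Put $n=\Tc$, so that $n\ge Am$. For $a\ne1$, let $\tau_a$ be the first $s\le n$ with $U_{a,s}<\mu_1$, or $n$ if there is none. Define
\[
G=\{U_{1,s}\ge\mu_1\text{ and }L_{a,s}\le\mu_a\text{ for all }s\le n\text{ and all }a\ne1\}.
\]
By (a) and a union bound, $\Prob(G^c)\le Ane^{-l}=\delta$.

\textbf{Bounding the Number of Pulls:} On $G$, an arm whose upper bound is below $\mu_1$ loses to arm $1$ in every exploration round up to $n$. Also, by (b), $L_{a,m}\le\mu_a$ forces $U_{a,m}<\mu_1$. Hence on $G$,
\begin{equation}\label{eq:cap}
N_t(a)\le\tau_a\le m\qquad\text{for all }a\ne1\text{ and }t\le\min\{\Tc,n\}.
\end{equation}
The event $\{\tau_a\ge i\}$ depends only on $W_{a,1},\dots,W_{a,i-1}$. On every sample path, either $\tau_a=1$ or $U_{a,\tau_a-1}\ge\mu_1$, so $\sum_{i<\tau_a}X_{a,i}\le l$ by (c). Lemma~\ref{lem:wald} and \eqref{eq:llr} give
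\begin{equation}\label{eq:mean}
\E[\tau_a]\le\frac{2(l+\log n)}{\Delta_a^2}+2.
\end{equation}

\textbf{Bounding the Error and the Regret:} On $G$, \eqref{eq:cap} leaves arm $1$ with $s\ge\Tc-(A-1)m\ge m$ pulls at time $\Tc$. By (b), $U_{1,s}\ge\mu_1$ forces $L_{1,s}>\mu_a\ge L_{a,N_{\Tc}(a)}$ for every $a\ne1$. So on $G$ we have $\hat a=1$, and therefore $N_T(a)\le\tau_a$ for $a\ne1$. Off $G$ we use $\sum_a\Delta_aN_T(a)\le T$. Thus $\Prob(\hat a\ne1)\le\delta$ and
\begin{equation}\label{eq:reg}
\Reg(T)\le\sum_{a\ne1}\Delta_a\E[\tau_a]+T\delta.
\end{equation}
Substituting \eqref{eq:mean} proves the theorem.\done

\subsection{Proof of Theorem~\ref{thm:ug}}\label{sec:pfug}
Take $m$ and $n$ from the theorem, and define $\tau_a$ and $G$ as above. The derivations of \eqref{eq:cap} and \eqref{eq:mean} needed $n\ge m$ but did not use the stopping rule, so they remain valid with $\Dlb=\Delta_{\min}$. Let $G'\subseteq G$ be the event that
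\[
U_{1,s}\ge\mu_1+\sqrt{8/s}\quad\text{and}\quad L_{a,s}\le\mu_a-\sqrt{8/s}\qquad\text{for all }s\le n\text{ and all }a\ne1.
\]
Since $\sqrt{2l}-\sqrt8=\sqrt2(\sqrt l-2)$, this is the event $G$ at level $(\sqrt l-2)^2$. Hence $G'$ fails with probability at most $\delta$. We now work on $G'$.

\textbf{Committing to the Optimal Arm:} Let $x,y\le n$ be sample sizes with $x\ge ly$. An interval built from $x$ samples has width $\sqrt{8l/x}\le\sqrt{8/y}$. So for every $a\ne1$,
\[
U_{a,x}\le\mu_a+\sqrt{8/y}<U_{1,y}
\qquad\text{and}\qquad
L_{1,x}\ge\mu_1-\sqrt{8/y}>L_{a,y}.
\]
By the first inequality, exploration up to round $n$ never pulls arm $a$ while $N_t(a)\ge lN_t(1)$. Thus $N_t(a)\le lN_t(1)+1$ for $A\le t\le\min\{\Tc,n\}$, and only arm $1$ can meet \eqref{eq:stop} by round $n$. If it does, the second inequality gives $\hat a=1$.

\textbf{Bounding the Stopping Time:} Suppose that $\Tc>n$. Then arm $1$ fails \eqref{eq:stop} at $t=n$, so $N_n(1)\le lm+1$ by \eqref{eq:cap}. Since $m\ge2$, counting the pulls gives
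\[
n\le lm+1+(A-1)m\le(l+A)m-1<n,
\]
a contradiction. Hence $\Tc\le n$ and $\hat a=1$ on $G'$. Now \eqref{eq:reg} holds as before, and \eqref{eq:mean} completes the proof.\done

\medskip
\textbf{Remark:} Both proofs apply to $1$-sub-Gaussian rewards. Take the first formula in \eqref{eq:llr} as the definition of $X_{a,i}$; then $K=\Delta_a^2/2$ and $D\le\Delta_a^2$.

\section{Proofs of Main Results for KL-EOCP}\label{sec:pfkl}
\subsection{Elementary Inequalities for Natural Exponential Families}
Only Lemma~\ref{lem:gauss} has to be replaced. Its counterpart is also proved in Appendix~\ref{sec:pflemmas}.

\begin{lemma}\label{lem:kl}
The bounds of Section~\ref{sec:kl} satisfy (a), (b) and (c) of Lemma~\ref{lem:gauss} with $m=\lfloor4l/\Klb\rfloor+1$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:kl}}
We again have $\Tc\ge Am$. Appendix~\ref{sec:pffixed} uses the reward laws only through (a)--(c) and the values of $K$ and $D$ in Lemma~\ref{lem:wald}. Now $X_{a,i}=(\theta_a-\theta_1)W_{a,i}-b(\theta_a)+b(\theta_1)$, so $K=\KL(\mu_a,\mu_1)$ and $D=D_a$. The same proof therefore gives $\Prob(\hat a\ne1)\le\delta$ and \eqref{eq:reg}, with $\E[\tau_a]\le(l+\log\Tc+D_a)/\KL(\mu_a,\mu_1)$.\done

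\section{Proofs of Elementary Inequalities}\label{sec:pflemmas}
\subsection{Proof of Lemma~\ref{lem:wald}}
By independence, the bound $X_\tau\le\log\sum_{i\le n}e^{X_i}$ and Jensen's inequality,
\[
K\,\E[\tau]=\E\Big[\sum_{i\le n}X_i\mathbf 1_{\tau\ge i}\Big]\le l+\E[X_\tau]\le l+\log\E\Big[\sum_{i\le n}e^{X_i}\Big]=l+\log n+D.\tag*{$\square$}
\]

\subsection{Proof of Lemma~\ref{lem:gauss}}
(a) Apply the Gaussian tail bound $\Prob(\pm(\bar r_{j,s}-\mu_j)>u)\le e^{-su^2/2}$ with $u=\sqrt{2l/s}$.

\noindent(b) The interval has width $\sqrt{8l/s}<\Dlb\le\Delta_a$.

\noindent(c) The hypothesis says that $\mu_1-\bar r_{a,s}\le\sqrt{2l/s}$. By \eqref{eq:llr},
\[
\sum_{i\le s}X_{a,i}\le\Delta_a\sqrt{2ls}-\frac{s\Delta_a^2}{2}=l-\Big(\sqrt l-\Delta_a\sqrt{s/2}\Big)^2\le l.\tag*{$\square$}
\]

\subsection{Proof of Lemma~\ref{lem:kl}}
By the monotonicity and continuity of $\KL$ in its second argument, for every $\mu\in I$,
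\begin{equation}\label{eq:invert}
U_{j,s}<\mu\quad\Longleftrightarrow\quad\bar r_{j,s}<\mu\ \text{ and }\ s\,\KL(\bar r_{j,s},\mu)>l,
\end{equation}
and symmetrically for $L_{j,s}>\mu$.

\smallskip\noindent(a) Let $x<\mu_j$. Since $\phi_{\mu_j}(\lambda)\ge\lambda\mu_j$, the supremum defining $\KL(x,\mu_j)$ may be restricted to $\lambda\le0$. Markov's inequality for $\exp(\lambda s\bar r_{j,s})$ then gives the Chernoff bound $\Prob(\bar r_{j,s}\le x)\le e^{-s\KL(x,\mu_j)}$. The set $H=\{x<\mu_j:s\,\KL(x,\mu_j)>l\}$ is a left half-line, so by \eqref{eq:invert},
\[
\Prob(U_{j,s}<\mu_j)=\Prob(\bar r_{j,s}\in H)=\sup_{x\in H}\Prob(\bar r_{j,s}\le x)\le e^{-l}.
\]
The bound for $L_{j,s}$ is symmetric.

\smallskip\noindent(b) Both $\KL(\mu_a',\mu_1)$ and $\KL(\mu_a',\mu_a)$ are at least $\Klb/4>l/s$. If $\bar r_{j,s}\le\mu_a'$, then $\KL(\bar r_{j,s},\mu_1)>l/s$, so $U_{j,s}<\mu_1$. Otherwise $\KL(\bar r_{j,s},\mu_a)>l/s$, so $L_{j,s}>\mu_a$.

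\smallskip\noindent(c) Put $\lambda=\theta_a-\theta_1<0$ and $x=\min\{\bar r_{a,s},\mu_1\}$. The hypothesis and \eqref{eq:invert} give $s\,\KL(x,\mu_1)\le l$. By \eqref{eq:kl},
\[
\sum_{i\le s}X_{a,i}=s\big(\lambda\bar r_{a,s}-\phi_{\mu_1}(\lambda)\big)\le s\big(\lambda x-\phi_{\mu_1}(\lambda)\big)\le s\,\KL(x,\mu_1)\le l.\tag*{$\square$}
\]

\end{document}
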